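# The Limit Distribution of the Minimum $L_1$-norm Estimator for the Ornstein-Uhlenbeck Process

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the small noise limit law of the minimum $L_1$-norm estimator of the drift of an Ornstein-Uhlenbeck process. For Wiener noise we find this law explicitly at zero drift, by way of a new arcsine-type law, obtain its tail for every value of the drift, and show that it is never normal. For general Gaussian noise we show that it can be arbitrarily close to any symmetric law.

## 1 Introduction

Minimum distance estimators are a standard alternative to maximum likelihood for dynamical systems perturbed by a small noise (cf. Millar (1984)). They involve no stochastic integrals and can be computed without knowing the law of the noise. To base a test on such an estimator, or to measure its efficiency, one needs its limit distribution. For the $L_2$-norm this distribution is normal. For the $L_1$-norm it has been known only implicitly.

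Kutoyants and Pilibossian (1994) proved that the normalized error of the minimum $L_1$-norm estimator for the Ornstein-Uhlenbeck process converges to the minimizer $\zeta$ of a random convex function. Prakasa Rao (2004, 2022, 2025) extended this to fractional Brownian, general Gaussian and Hermite noise, and the last two papers leave the distribution of $\zeta$ as an open question. Its behaviour as the observation interval grows was studied by Kutoyants and Pilibossian (1994), Aubry (1999), Diop and Yode (2010) and Shen and Xu (2014). For a fixed interval we know of no computation of this law, and no proof that it is not normal, even for Wiener noise.

The difficulty is that $\zeta$ is a *weighted* median of a random path. Unweighted quantiles and sojourn times of Brownian motion with drift are well understood (Dassios (1995), Takács (1996)). But even at zero drift our problem leads to the time-weighted sojourn
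$$\Lambda=\int_0^1 2t\,1\{W_t>0\}\,dt .$$
This is the occupation time of the process $W(t^{2\alpha})$ with $\alpha=1/4$, which also describes the magnetization of a Glauber chain. Dhar and Majumdar (1999) asked for the occupation law of this family. They obtained moment recursions and looked for a formula at $\alpha=1/4$ without success. De Smedt et al. (2001) derived an integral equation for the law. To our knowledge, Lévy's arcsine law ($\alpha=1/2$) has remained the only non-degenerate solved case (cf. Méndez et al. (2026)).

We prove the following results.

1. We find the law of $\Lambda$ and of its analogue for the Brownian bridge (Theorem 3.1).
2. For Wiener noise and zero drift, $\zeta$ is a normal variance mixture with an explicit mixing law (Theorem 4.1).
3. For Wiener noise and every drift, we find the tail of $\zeta$ beyond its Gaussian exponent. It takes three different forms according to the sign of the drift, and $\zeta$ is never normal (Theorem 5.1).
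4. As the Gaussian noise varies, the laws of $\zeta$ are dense in the set of all symmetric laws (Theorem 6.1).

We do not obtain a closed formula for non-zero drift or for fractional noise.

## 2 Minimum $L_1$-norm Estimation

Let $G$ be a centered continuous Gaussian process with $G_0=0$, and suppose that we observe
$$dX_t=\theta X_t\,dt+\varepsilon\,dG_t,\qquad X_0=x_0\neq0,\quad 0\le t\le1 .$$
The true value $\theta$ lies in an open interval $\Theta$. The minimum $L_1$-norm estimator $\theta^*_\varepsilon$ minimizes $\int_0^1|X_t-x_0e^{\theta' t}|\,dt$ over $\theta'\in\Theta$. Put $Y_t=e^{\theta t}\int_0^te^{-\theta s}dG_s$, the integral being defined by parts. The next result is due to Kutoyants and Pilibossian (1994) for Wiener noise and to Prakasa Rao (2022) in general.

**Theorem 2.1:** As $\varepsilon\to0$, $\varepsilon^{-1}(\theta_\varepsilon^*-\theta)$ converges in distribution to
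$$\zeta=\arg\min_{u\in\mathbb R}\int_0^1|Y_t-ux_0te^{\theta t}|\,dt .$$

Since $x_0\zeta$ does not depend on $x_0$, we take $x_0=1$. Let $\mu$ be the probability measure on $[0,1]$ with density proportional to $te^{\theta t}$, and let $Z_t=t^{-1}\int_0^te^{-\theta s}dG_s$. The criterion above is a multiple of $\int|Z_t-u|\,\mu(dt)$, so $\zeta$ is a median of $Z$ under $\mu$. As $Z$ is continuous on $(0,1]$, the support of the image of $\mu$ under $Z$ is an interval. The median is therefore unique, and
$$\{\zeta>u\}=\big\{\mu(t:Z_t>u)>\tfrac12\big\}.\tag{2.1}$$
Replacing $G$ by $-G$ shows that $\zeta$ is symmetric.

We write $W$ for a Wiener process, $W^\circ$ for a standard Brownian bridge, and $\varphi$ and $\bar\Phi$ for the standard normal density and tail. The letter $C$ denotes positive constants which may change from line to line.

**Some facts on Brownian motion:**

The first fact goes back to Lévy (cf. Revuz and Yor (1999), Chapter XII).

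**Theorem 2.2:** Let $g$ be the last zero of $W$ before time 1. Then $g$, the process $(g^{-1/2}W_{gt})_{t\le1}$, the sign of $W_1$ and $R=|W_1|/\sqrt{1-g}$ are independent. The process is a standard Brownian bridge, $g$ has density $1/(\pi\sqrt{t(1-t)})$, and $R$ has density $re^{-r^2/2}$.

For $b>0$ let $O_b(z)=\int_0^\infty1\{z+W_v-bv>0\}\,dv$. Let $T_b(x)$ be the first time at which $W_v+bv$ reaches $\max(x,0)$. The next statement is given in terms of Laplace transforms in Borodin and Salminen (2002), Part II, Section 2.

**Theorem 2.3:** The variable $O_b(z)$ has the law of $T_b(z+e_b)$, where $e_b$ is an independent exponential variable of rate $2b$. For $x\ge0$ and $\operatorname{Re}\lambda\ge0$,
$$Ee^{-\lambda T_b(x)}=\exp\big(-x(\sqrt{b^2+2\lambda}-b)\big).$$

## 3 A time-weighted arcsine law

Let
$$\Lambda=\int_0^12t\,1\{W_t>0\}\,dt,\qquad A=\int_0^12t\,1\{W^\circ_t>0\}\,dt .$$
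Both variables lie in $(0,1)$ almost surely and are symmetric about $1/2$. For $\operatorname{Re}z\ge0$ define
$$\rho(z)=\frac{\Gamma(z+\frac14)\Gamma(z+\frac34)}{\Gamma(z)\Gamma(z+1)},\qquad S(z)=1+2\sum_{k=1}^\infty(-1)^k\prod_{j=0}^{k-1}\rho\Big(z+\frac j2\Big).\tag{3.1}$$

**Theorem 3.1:** The series (3.1) converges, and $\Lambda$ has the density
$$f(x)=\frac{1}{\sqrt\pi\,[x(1-x)]^{5/4}}\int_0^\infty\frac{\operatorname{Re}S(\frac14+iy)}{|\Gamma(\frac34+iy)|^2}\cos\Big(y\log\frac{x}{1-x}\Big)dy,\qquad0<x<1.\tag{3.2}$$
The integrand decays exponentially. For $0<a<1$,
$$P(A>a)=2\int_a^1\frac{(1-x)f(x)}{(1-\sqrt{a/x})^{1/2}}\,dx.\tag{3.3}$$
Furthermore, $EA^{-1/4}=1+S(\frac14)$.

**Proof:** *Step 1: scaling.* Let $L_t=\int_0^ts\,1\{W_s>0\}\,ds$ and $U_\pm(t)=E[e^{-L_t};\pm W_t>0]$. Differentiating $e^{-L_t}$ gives
$$(U_++U_-)'(t)=-tU_+(t).\tag{3.4}$$
By scaling, $U_++U_-=Ee^{-t^2\Lambda/2}$. Hence $U_+(t)=E[\Lambda e^{-t^2\Lambda/2}]$ and
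$$U_-(t)=E[(1-\Lambda)e^{-t^2\Lambda/2}].\tag{3.5}$$
By Theorem 2.2 we also have $U_-(t)=\frac12Ee^{-t^2g^2A/2}$, with $g$ and $A$ independent. Therefore
$$P(g^2A\in dx)=2(1-x)\,P(\Lambda\in dx).\tag{3.6}$$

*Step 2: an Abel equation.* Let $k(s)=Ee^{-s^2A/2}$. Conditioning on the last zero before $t$ gives
$$U_-(t)=\frac1{2\pi}\int_0^t\frac{k(s)\,ds}{\sqrt{s(t-s)}},\qquad U_+(t)=\frac1{2\pi}\int_0^t\frac{k(s)e^{-(t^2-s^2)/2}\,ds}{\sqrt{s(t-s)}} .$$
For $p>0$, let $\hat U_\pm(p)$ denote the Laplace transforms, and put
$$v(p)=e^{-p^2/2}\int_0^\infty e^{-ps}k(s)s^{-1/2}ds,\qquad\Psi(p)=2pe^{-p^2/2}\hat U_-(p).$$
The function $v$ is smooth, and $v$ and $v'$ have Gaussian decay. Substituting $t=s+r$ in the two transforms, we obtain
$$\Psi(p)=\sqrt{p/\pi}\;v(p),\qquad e^{-p^2/2}\hat U_+(p)=\frac1{2\pi}\int_0^\infty r^{-1/2}v(p+r)\,dr .\tag{3.7}$$
The second identity uses the linearity of the weight: the cross term $sr$ in $(t^2-s^2)/2$ merely shifts the Laplace variable.

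The transform of (3.4) is $p(\hat U_++\hat U_-)-1=\hat U_+'$. Consequently
$$2e^{-p^2/2}-\Psi(p)=-2\big(e^{-p^2/2}\hat U_+\big)'=-\frac1\pi\int_0^\infty r^{-1/2}v'(p+r)\,dr .$$
Since $\int_p^y[(x-p)(y-x)]^{-1/2}dx=\pi$, this inverts to
$$v(p)=\int_p^\infty(x-p)^{-1/2}\big(2e^{-x^2/2}-\Psi(x)\big)dx.\tag{3.8}$$

*Step 3: a difference equation.* Insert (3.5) in the definition of $\Psi$, and change the variable $t$ to $r$ by $p^2+2pt+\Lambda t^2=p^2r$. This gives
$$\Psi(p)=p^2\int_1^\infty e^{-p^2r/2}\,E\frac{1-\Lambda}{(1-\Lambda+r\Lambda)^{1/2}}\,dr=e^{-p^2/2}-\int_1^\infty e^{-p^2r/2}q(r)\,dr,\tag{3.9}$$
where
$$q(r)=E\frac{\Lambda(1-\Lambda)}{(1-\Lambda+r\Lambda)^{3/2}},\qquad\int_1^\infty q(r)\,dr=1 .$$
Let $n(z)=\int_1^\infty r^{-z}q(r)\,dr$. This function is continuous and bounded by 1 for $\operatorname{Re}z\ge0$, and analytic in the interior. By (3.9), for $\operatorname{Re}z>0$,
$$\int_0^\infty p^{2z-1}\Psi(p)\,dp=2^{z-1}\Gamma(z)\big(1-n(z)\big),$$
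$$\int_0^\infty p^{2z-1}\big(2e^{-p^2/2}-\Psi(p)\big)dp=2^{z-1}\Gamma(z)\big(1+n(z)\big).\tag{3.10}$$
Multiply (3.8) by $p^{2z-1/2}/\sqrt\pi$ and integrate. In view of (3.7), the result is
$$\Gamma(z)\big(1-n(z)\big)=\sqrt2\,\frac{\Gamma(2z+\frac12)}{\Gamma(2z+1)}\,\Gamma(z+\tfrac12)\big(1+n(z+\tfrac12)\big).$$
By the duplication formula and continuity,
$$1-n(z)=\rho(z)\big(1+n(z+\tfrac12)\big),\qquad\operatorname{Re}z\ge0.\tag{3.11}$$
Stirling's formula gives, uniformly in this half-plane,
$$\rho(z)=1-\frac3{16z}+O(|z|^{-2}),\qquad|z|\to\infty.\tag{3.12}$$
So the $k$-th product in (3.1) is $O(k^{-3/8})$. As $n$ is bounded, iteration of (3.11) shows that the series converges and that $n=S$.

*Step 4: the Mellin transform.* The symmetry of $\Lambda$ gives $q(1/r)=r^{3/2}q(r)$. Hence, for $0\le\operatorname{Re}z\le\frac12$,
$$m(z):=S(z)+S(\tfrac12-z)=\int_0^\infty r^{-z}q(r)\,dr=\frac{\Gamma(1-z)\Gamma(\frac12+z)}{\Gamma(\frac32)}\,E\big[\Lambda^z(1-\Lambda)^{\frac12-z}\big].$$
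The last equality is a beta integral. At $z=\frac14+iy$ this reads
$$E\Big[(\Lambda(1-\Lambda))^{1/4}\exp\Big(iy\log\frac\Lambda{1-\Lambda}\Big)\Big]=\sqrt\pi\,\frac{\operatorname{Re}S(\frac14+iy)}{|\Gamma(\frac34+iy)|^2}.\tag{3.13}$$
Formula (3.2) will follow by Fourier inversion once the right side is shown to be integrable.

*Step 5: decay.* The reflection formula gives $\rho(z)\rho(-z)=1-1/\cos2\pi z$. For purely imaginary $z$, equation (3.11) holds at both $z$ and $-z$. Multiplying the equation at $-z$ by $\rho(z)$ and subtracting, we find
$$m(z)+\rho(z)m(z+\tfrac12)=\frac{1+S(\frac12-z)}{\cos2\pi z}.\tag{3.14}$$
For $\operatorname{Re}z\ge0$ and $\operatorname{Im}z\ge1$ put
$$\eta(z)=\rho(z)\Big(1+\frac1{2z}\Big)^{3/8},\qquad\Pi(z)=z^{3/8}\prod_{j\ge0}\eta(z+j/2).$$
By (3.12), $\eta(z)=1+O(|z|^{-2})$, and $\eta$ has no zeros in this region. So $|\Pi(z)|\asymp|z|^{3/8}$, and $\Pi(z)=\rho(z)\Pi(z+\frac12)$.

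The function $\chi=m/\Pi$ is thus bounded on the half-strip $0\le\operatorname{Re}z\le\frac12$, $\operatorname{Im}z\ge1$. By (3.14),
$$\chi(iy)+\chi(\tfrac12+iy)=O(e^{-2\pi y}).$$
Let $z_0=\frac14+iy_0$ with $y_0\ge2$. Integrating $\chi(z)/\sin2\pi(z-z_0)$ around the half-strip gives
$$\chi(z_0)=\int_1^\infty\frac{\chi(iy)+\chi(\frac12+iy)}{\cosh2\pi(y-y_0)}\,dy+O(e^{-2\pi y_0})=O(y_0e^{-2\pi y_0}).$$
Since $|\Gamma(\frac34+iy)|^2\sim2\pi y^{1/2}e^{-\pi y}$, the right side of (3.13) is $O(ye^{-\pi y})$. This proves (3.2).

*Step 6: the bridge.* For $0<h<1$, the arcsine density gives $E[(1-h/g)^{-1/2};g>h]=1$. Taking $h=\sqrt{a/A}$ on the event $\{A>a\}$, we get
$$P(A>a)=E\Big[\big(1-\sqrt{a/(g^2A)}\big)^{-1/2};\,g^2A>a\Big].$$
By (3.6) this is (3.3).

Finally, let $p\downarrow0$ in (3.8). By monotone convergence the left side tends to $2^{-3/4}\Gamma(\frac14)EA^{-1/4}$. By (3.10) the right side tends to $2^{-3/4}\Gamma(\frac14)(1+S(\frac14))$. ∎

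**Remarks:** Relation (3.6) is the analogue of an identity of Pitman and Yor (1992) for the unweighted occupation time, and an equivalent relation appears in De Smedt et al. (2001). The new point is the reduction to the first order equation (3.11).

## 4 Exact limit distribution at zero drift

**Theorem 4.1:** Let $G=W$ and $\theta=0$. Then $\zeta$ has the law of $\sqrt V\,N$, where $N$ is standard normal and independent of
$$V=\sqrt{2\max(A,1-A)}\in[1,\sqrt2].$$
With $f$ given by (3.2), the law of $V$ is
$$P(V>v)=4\int_{v^2/2}^1\frac{(1-x)f(x)}{(1-v/\sqrt{2x})^{1/2}}\,dx,\qquad1\le v<\sqrt2.\tag{4.1}$$

**Proof:** Let $u>0$. By (2.1) and the Cameron-Martin formula,
$$P(\zeta>u)=P\Big(\int_0^12t\,1\{W_t>ut\}\,dt>\tfrac12\Big)=E\big[e^{-uW_1-u^2/2};\Lambda>\tfrac12\big].$$
Let $A$ be built from the bridge in Theorem 2.2. Then $\Lambda=g^2A$ if $W_1<0$, and $\Lambda=1-g^2(1-A)$ if $W_1>0$.

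Put $Q(t)=P(t^2A>\frac12)$. Since $A$ is symmetric and $g^2A$ has no atoms,
$$\begin{aligned}P(\zeta>u)&=\tfrac12e^{-u^2/2}E\big[e^{-u|W_1|}(1-Q(g))+e^{u|W_1|}Q(g)\big]\\&=\bar\Phi(u)+e^{-u^2/2}E\big[Q(g)\sinh(u\sqrt{1-g}\,R)\big].\end{aligned}$$
Now $E\sinh(xR)=\sqrt{\pi/2}\,xe^{x^2/2}$. Integrating against the arcsine density, we see that the last term equals
$$\int_0^1Q(t)\,\frac{u\varphi(u\sqrt t)}{\sqrt t}\,dt=2E\big[\bar\Phi\big(u(2A)^{-1/4}\big)-\bar\Phi(u);\,A>\tfrac12\big]=E\bar\Phi(u/\sqrt V)-\bar\Phi(u).$$
Hence $P(\zeta>u)=E\bar\Phi(u/\sqrt V)$, and the symmetry of $\zeta$ gives the first assertion. For $v\ge1$ we have $P(V>v)=2P(A>v^2/2)$, so (4.1) follows from (3.3). ∎

**Remarks:** The theorem determines the asymptotic critical values of the test of $\theta=0$ based on $\theta^*_\varepsilon$. In particular,
$$\bar\Phi(u)<P(\zeta>u)<\bar\Phi(2^{-1/4}u),\qquad u>0 .$$

At $\theta=0$, the maximum likelihood estimator based on $[0,\tau]$ has limit law $N(0,1/\tau)$. So the $L_1$-norm estimator has the same limit law as maximum likelihood on an independent random window of length $1/V$.

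Its asymptotic relative efficiency is $1/EV$. From (3.6) and symmetry one finds $E(2A-1)^2=13/35$. Since $V$ is a concave function of $(2A-1)^2\in[0,1]$, the efficiency lies between $0.78$ and $0.87$.

## 5 Tails and non-normality for every drift

In this section $G=W$. Define $t_0$ by $\mu[0,t_0]=\frac12$. For $\theta\ge0$ put
$$J=t_0^2\Big/\int_0^{t_0}e^{-2\theta t}dt .$$

For $\theta<0$ the constants are variational. Let $\omega=2^{-1/3}|a_1|$, where $a_1=-2.338\ldots$ is the largest zero of the Airy function. For a compact set $F\subset[0,1]$ containing 0, call the components of $[0,\max F]\setminus F$ its *gaps*, and put
$$\mathcal E(F)=\int_Fe^{2\theta t}dt+\sum_{\text{gaps }I}\frac{|I|^2}{\int_Ie^{-2\theta t}dt},\qquad\mathcal K(F)=\omega|2\theta|^{2/3}\int_Fe^{2\theta t/3}dt .$$
Let $J$ be the minimum of $\mathcal E(F)$ subject to $\mu(F)\ge\frac12$. Let $\kappa$ be the minimum of $\mathcal K$ over the minimizing sets. We shall see that both minima are attained and that the minimizing sets are finite unions of intervals. Clearly $J>0$ and $\kappa>0$.

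**Theorem 5.1:** The following hold as $u\to\infty$.

(i) If $\theta>0$, then
$$P(\zeta>u)\sim\Big[1-\Big(\frac{\theta t_0}{e^{2\theta t_0}-1-\theta t_0}\Big)^2\Big]\bar\Phi(u\sqrt J).$$

(ii) If $\theta=0$, then $J=2^{-1/2}$ and
$$P(\zeta>u)\sim\frac{\Gamma(\frac14)\big(1+S(\frac14)\big)}{\sqrt\pi}\,(u\sqrt J)^{-3/2}\,\bar\Phi(u\sqrt J).$$

(iii) If $\theta<0$, then
$$\log P(\zeta>u)=-\tfrac12Ju^2-(\kappa+o(1))\,u^{2/3}.$$

In particular, $\zeta$ is not normally distributed for any $\theta\in\mathbb R$.

Part (iii) uses two estimates of a standard type for Brownian motion in a linear potential (cf. Groeneboom (1989), Ferrari and Spohn (2005)). Under $E_x$ the process $W$ starts at $x$.

**Lemma 5.2:** (a) For every $\delta>0$ there are $K$ and $C$ such that, for all $x$ and all $T\ge0$,
$$E_x\exp\Big(-\int_0^T\big(W_s^++K1\{W_s<0\}\big)ds\Big)\le Ce^{-(\omega-2\delta)T}.$$

(b) For every non-degenerate compact interval $I\subset(0,\infty)$ there is $C$ such that, for $x\in I$ and $T\ge1$,
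$$E_x\Big[e^{-\int_0^TW_sds};\ \min_{[0,T]}W>0,\ W_T\in I\Big]\ge e^{-\omega T}/C .$$

**Proof:** (a) We may assume that $\delta$ is small. For $x\ge0$ let $\psi(x)=\operatorname{Ai}(2^{1/3}(x+\delta)+a_1)$. Then $\lambda=\psi'(0)/\psi(0)>0$. For $x<0$ let $\psi(x)=\psi(0)e^{\lambda x}$. The function $\psi$ is positive, bounded and $C^1$.

Take $K=\omega+\lambda^2/2$ and $\mathcal V(x)=x^++K1\{x<0\}$. Then $-\frac12\psi''+\mathcal V\psi\ge(\omega-\delta)\psi$ off the origin. Since $\mathcal V\ge\omega$ outside $[0,\omega]$, a small constant $\eta>0$ satisfies
$$-\tfrac12\psi''+\mathcal V(\psi+\eta)\ge(\omega-2\delta)(\psi+\eta).$$
By Itô's formula, $(\psi(W_T)+\eta)\exp\big((\omega-2\delta)T-\int_0^T\mathcal V(W_s)ds\big)$ is a supermartingale. This gives (a).

(b) The left side is $P_T1_I(x)$, where $P_T$ is the self-adjoint semigroup generated by $\frac12d^2/dx^2-x$ on $(0,\infty)$ with killing at 0. The kernel of $P_1$ is bounded below on $I\times I$, so $P_T1_I(x)\ge\langle1_I,P_{T-1}1_I\rangle/C$. The generator has the positive eigenfunction $\operatorname{Ai}(2^{1/3}x+a_1)$ with eigenvalue $-\omega$. The spectral theorem now gives (b). ∎

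**Proof of Theorem 5.1:** If $\zeta$ were normal, (i)-(iii) would force $P(\zeta>u)=\bar\Phi(u\sqrt J)$, and each of them excludes this. It remains to prove the three formulas.

Use the new time $s=\int_0^te^{-2\theta r}dr\in[0,s_1]$, and write $t=c(s)$. Then $c(0)=0$, $c'=e^{2\theta t}$ and $c''=2\theta e^{4\theta t}$. We keep the letter $\mu$ for the transported measure, which has a continuous density $w(s)\asymp s$. By (2.1), for a Brownian motion $B$,
$$\{\zeta>u\}=\{\mu(s:D_s>0)>\tfrac12\},\qquad D_s=B_s-uc(s).\tag{5.1}$$

**Part (i).** Here $c$ is strictly convex. Let $c(s_0)=t_0$, and put
$$\beta=c(s_0)/s_0,\qquad b=c'(s_0),\qquad a=b-\beta>0 .$$
Let $p_u(z)=P(\zeta>u\mid D_{s_0}=z/u)$. From the normal density of $B_{s_0}$ and Mills' ratio,
$$\frac{P(\zeta>u)}{\bar\Phi(u\sqrt J)}\sim\int_{\mathbb R}\beta e^{-\beta z-z^2/(2s_0u^2)}p_u(z)\,dz.\tag{5.2}$$
The event (5.1) says that
$$\mu(s>s_0:D_s>0)>\mu(s<s_0:D_s\le0).\tag{5.3}$$
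It requires $D$ to be positive somewhere after $s_0$. Since $c$ lies above its tangent at $s_0$, we get $p_u(z)\le e^{2bz}$ for $z<0$. As $2b>\beta$, dominated convergence applies to (5.2).

Fix $z$ and condition on $D_{s_0}=z/u$. The processes $uD_{s_0+v/u^2}$ and $uD_{s_0-v/u^2}$, $v\ge0$, are independent. They converge in law, locally uniformly, to $z+W_v-bv$ and $z+W'_v+av$.

By strict convexity, $\beta s-c(s)\ge s(s_0-s)/C$ on $[0,s_0]$. So, for large $K$ and $|s-s_0|\ge K/u^2$, the conditional Gaussian tails satisfy
$$P(D_s\le0)\le e^{-u^2s(s_0-s)/C}\quad(s<s_0),\qquad P(D_s>0)\le e^{-u^2(s-s_0)/C}\quad(s>s_0).$$
Because $w(s)\le Cs$, such times contribute at most $C(e^{-K/C}+u^{-2})$ in expectation to $u^2$ times either side of (5.3).

Thus the two sides of (5.3), multiplied by $u^2/w(s_0)$, converge jointly to independent variables $O_b(z)$ and $O_a(-z)$. These are almost surely different. The limit of (5.2) is therefore
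$$\mathcal C=\int_{\mathbb R}\beta e^{-\beta z}P\big(O_b(z)>O_a(-z)\big)dz .$$

Apply Theorem 2.3 with $x=z+e_b$ and $y=e_a-z$, and integrate out $z\in(-y,x)$. With $T_a$ and $T_b$ independent, this gives
$$\mathcal C=4ab\iint_{x+y>0}\big(e^{-(a+b)x-2ay}-e^{-2bx-(a+b)y}\big)P\big(T_b(x)>T_a(y)\big)\,dx\,dy .$$
The region $x\le0$ contributes nothing. On the region $x>0>y$ the probability is 1, and the contribution is $2a/(a+b)$.

On the quadrant $x,y>0$, mix the laws of $T_b(x)-T_a(y)$ with the same weight. For imaginary $\lambda$ let $r=\sqrt{b^2+2\lambda}$ and $r'=\sqrt{a^2-2\lambda}$. The Laplace transform of the mixture at $\lambda$ is
$$4ab\Big[\frac1{(r+a)(r'+a)}-\frac1{(r+b)(r'+b)}\Big]=\frac{4ab(b-a)}{a+b}\Big[\frac1{(r+a)(r+b)}+\frac1{(r'+a)(r'+b)}\Big].$$
The identity follows on clearing denominators, since $r^2+r'^2=a^2+b^2$.

By Theorem 2.3, $1/(r+a)$ and $1/(r+b)$ are transforms of finite measures on $(0,\infty)$. In the same way, the factors with $r'$ correspond to measures on $(-\infty,0)$. So the mass of $(0,\infty)$ is the first term on the right at $\lambda=0$, namely $2a(b-a)/(a+b)^2$. Adding the two contributions,
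$$\mathcal C=\frac{4ab}{(a+b)^2}=1-\Big(\frac\beta{2b-\beta}\Big)^2 .$$
Since $\beta/b=2\theta t_0/(e^{2\theta t_0}-1)$, this proves (i).

**Part (ii).** Let $m_0=EA^{-1/4}=1+S(\frac14)$. By dominated convergence,
$$P(g^2A\le x)=\frac2\pi E\arcsin\min\{1,(x/A)^{1/4}\}\sim\frac{2m_0}\pi x^{1/4},\qquad x\downarrow0 .$$
By (3.6), the symmetry of $\Lambda$ and Karamata's Abelian theorem, as $\lambda\to\infty$,
$$Eg^{2\lambda}\,EA^\lambda=2E[\Lambda(1-\Lambda)^\lambda]=E[g^2A(1-g^2A)^{\lambda-1}]\sim\frac{m_0\Gamma(\frac54)}{2\pi}\lambda^{-5/4}.$$
As $Eg^{2\lambda}\sim(2\pi\lambda)^{-1/2}$, it follows that
$$EA^\lambda\sim m_0\Gamma(\tfrac54)(2\pi)^{-1/2}\lambda^{-3/4}.\tag{5.4}$$

Put $y=2^{-1/4}u$. Theorem 4.1 gives $P(\zeta>u)=2E\bar\Phi(yA^{-1/4})+O(\bar\Phi(u))$. By Mills' ratio, uniformly in $A$,
$$\bar\Phi(yA^{-1/4})/\bar\Phi(y)\sim A^{1/4}\exp\big(-y^2(A^{-1/2}-1)/2\big).$$
Values of $A$ away from 1 contribute an exponentially small amount. Near 1, the exponential lies between $A^{(1+\delta)y^2/4}$ and $A^{y^2/4}$, for any given $\delta>0$. By (5.4), $P(\zeta>u)/\bar\Phi(y)\sim2EA^{y^2/4}$, and this is (ii).

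**Part (iii).** *Step 1: the variational problem.* Now $c$ is strictly concave. Transport the sets $F$ to $[0,s_1]$. Let $c_F$ equal $c$ on $F$, be affine on each gap, and be constant after $\max F$. Then $c_F$ is concave, $0\le c_F'\le1$, and
$$\mathcal E(F)=\int_0^{s_1}(c_F')^2ds,\qquad\mathcal K(F)=\omega\int_F|c''|^{2/3}ds .$$
Put $\gamma=\min(c')^2/\max w>0$. Cutting $F$ off at the point where its mass reaches $\frac12$ shows that
$$\mathcal E(F)\ge J+\gamma\big(\mu(F)-\tfrac12\big)\qquad\text{whenever }\mu(F)\ge\tfrac12.\tag{5.5}$$

Suppose that $F_n\to F$ in the Hausdorff metric. Then $c_{F_n}\to c_F$, and by concavity the derivatives converge almost everywhere. So $\mathcal E(F_n)\to\mathcal E(F)$. Also $\mu(F_n\setminus F)\to0$. By compactness, minimizers exist, and by (5.5) they have mass exactly $\frac12$.

Along a convergent minimizing sequence we therefore have $\mu(F_n\triangle F)\to0$, and hence $\mathcal K(F_n)\to\mathcal K(F)$. It follows that $\kappa$ is attained, and that for every $\delta>0$ there is $\eta>0$ such that
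$$\mu(F)\ge\tfrac12,\quad\mathcal E(F)\le J+\eta\quad\Longrightarrow\quad\mathcal K(F)\ge\kappa-\delta.\tag{5.6}$$

Filling a gap of length $l$ increases $\mathcal E$ by at most $Cl^3$ and the mass by at least $l^2/C$. By (5.5), the gaps of a minimizer have lengths bounded below. Thus every minimizer is a finite union of intervals.

*Step 2: change of measure.* Let $F$ be a finite union of intervals and let $\nu_F=-dc_F'$, with $c_F'=0$ from $\max F$ on. This is a positive measure of mass at most 1. It consists of the density $|c''|$ on $F$ and atoms at endpoints of the components of $F$.

The process $\tilde B=B-uc_F$ coincides with $D$ on $F$. It is a Brownian motion under the measure $P_F$ defined by
$$\frac{dP}{dP_F}=\exp\Big(-\frac{u^2}2\mathcal E(F)-u\int\tilde B\,d\nu_F\Big).\tag{5.7}$$

Divide $[0,s_1]$ into $\lceil u^{10}\rceil$ cells of equal length $h$. Let $\Omega_u$ be the event that $D$ oscillates by at most $1/u$ on every cell. Then $P(\Omega_u^c)\le Cu^{10}e^{-u^8/C}$, which is negligible.

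*Step 3: upper bound.* Let $\ell=u^{-1/2}$. Consider the components of $\{D<0\}$ that are longer than $\ell$ or contain $s_1$. From each, delete the largest open interval with endpoints in the grid, together with $s_1$ if that interval ends there. Let $\hat F$ be what remains of $[0,s_1]$. Almost surely on $\Omega_u$:

- $\hat F$ contains $\{D\ge0\}$;
- $D\ge-1/u$ at the endpoints of the components of $\hat F$;
- every point of $\hat F$ at which $D<0$ is within $\ell$ of a zero of $D$.

The set $\hat F$ has $O(u^{1/2})$ components, so it takes at most $\exp(Cu^{1/2}\log u)$ values.

Fix one such value $F$ with $\mu(F)\ge\frac12$. Let $F^-=\{s\in F:\tilde B_s<0\}$ and $\Delta=\sup_{|s-s'|\le\ell}|\tilde B_s-\tilde B_{s'}|$. On the event $\mathcal A_F=\{\zeta>u,\hat F=F\}\cap\Omega_u$, the three properties give
$$-u\int\tilde B\,d\nu_F\le1-u\int_F|c''|\tilde B^+ds+Cu\Delta|F^-| .$$
They also give $\mu(F)\ge\frac12+\mu(F^-)$, so that $\mathcal E(F)-J\ge\gamma\mu(F^-)$ by (5.5). Moreover $|F^-|^2\le C\mu(F^-)$, whence
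$$Cu\Delta|F^-|\le\tfrac18\gamma u^2\mu(F^-)+C\Delta^2 .$$
Inserting these bounds in (5.7), we obtain
$$P(\mathcal A_F)\le\exp\Big(1-\frac{u^2}2J-\frac{u^2}4\big(\mathcal E(F)-J\big)\Big)\,E_F\,e^{C\Delta^2-\Xi},\tag{5.8}$$
where
$$\Xi=\int_F\Big(u|c''|\tilde B^++\tfrac18\gamma u^2w\,1\{\tilde B<0\}\Big)ds\ge0 .$$

Fix a small $\delta>0$. The variable $\Delta$ is the supremum of a Gaussian family with variances at most $\ell$, and it decreases with $\ell$. So $E_Fe^{C\Delta^2/\delta}$ is bounded for large $u$. By Hölder's inequality, the expectation in (5.8) is at most $C_\delta(E_Fe^{-\Xi})^{1-\delta}$.

Cut $F\cap[\delta,s_1]$ into $O(u^{1/2})$ intervals $I$ of length at most $\ell$, and let $k_I=\min_I|c''|$. On $I$, rescale time by $(uk_I)^{2/3}$ and space by $(uk_I)^{1/3}$. The coefficient of $\tilde B^+$ becomes at least 1. The coefficient of the indicator becomes at least $\delta u^{4/3}/C$, which exceeds $K$ for large $u$. By Lemma 5.2(a) and the Markov property, uniformly in $F$ for large $u$,
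$$E_Fe^{-\Xi}\le\prod_IC_\delta\exp\big(-(\omega-2\delta)(uk_I)^{2/3}|I|\big)\le\exp\big(-(\mathcal K(F)-C\delta)u^{2/3}\big).$$

If $\mathcal E(F)\le J+\eta$, we apply (5.6). Otherwise (5.8) contains the factor $e^{-\eta u^2/4}$. Summing over $F$ gives, for large $u$,
$$P(\zeta>u)\le\exp\big(-\tfrac12Ju^2-(\kappa-C\delta)u^{2/3}\big),$$
with $C$ independent of $\delta$.

*Step 4: lower bound.* Take a minimizer $F$ with $\mathcal K(F)=\kappa$. Mark finitely many points of $F$, including the endpoints of its components, so that $|c''|^{2/3}$ varies by at most $\delta$ on each resulting subinterval of $F$. Let $\mathcal A$ be the event on which:

- $\tilde B\in u^{-1/3}[\delta,2\delta]$ at time $u^{-2/3}$ and at every non-zero marked point;
- $\tilde B>0$ on $F\cap[h,s_1]$;
- $\tilde B\le u^{-1/3}$ on $[0,u^{-2/3}]$.

We estimate $P(\mathcal A)$ by (5.7) and the Markov property. The conditions on $[0,u^{-2/3}]$, and the passage across each gap, have probability at least a negative power of $u$. In $u\int\tilde B\,d\nu_F$, the initial interval contributes at most $C$ and the atoms contribute at most $2\delta u^{2/3}$.

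By Lemma 5.2(b) and scaling, each remaining subinterval $I$ contributes a factor of at least
$$C_\delta^{-1}\exp\big(-\omega(u\max_I|c''|)^{2/3}|I|\big).$$
Hence, for large $u$,
$$P(\mathcal A)\ge\exp\big(-\tfrac12Ju^2-(\kappa+C\delta)u^{2/3}\big).$$

On $\mathcal A$ we have $D>0$ on $F\setminus[0,h]$, a set of mass at least $\frac12-Ch^2$. Some component of $F$ has an endpoint in $(0,s_1)$, and $D\ge\delta u^{-1/3}$ there. On $\Omega_u$, the process $D$ is then also positive on an adjacent interval of length $h$ outside $F$, whose mass is at least $h/C$. So $\mathcal A\cap\Omega_u\subset\{\zeta>u\}$ for large $u$. Letting $\delta\to0$ proves (iii). ∎

**Remarks:** For small negative $\theta$, the argument of Step 1 excludes all gaps, because filling one costs only $C\theta^2l^3$. In the original time the minimizer is then $[0,t_0]$, so $J$ and $\kappa$ are explicit.

For the minimum of a Gauss-Markov process over a fixed interval, a correction of order $u^{2/3}$ was found by Wu et al. (2019); see also Dębicki et al. (2026). In our problem the path chooses the set on which it is high, and this choice is what Steps 1 and 3 control.

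The variable $\zeta$ is a continuous function of the path of $G$, and the set of normal laws, degenerate ones included, is weakly closed. So, for each $\theta$, $\zeta$ is also non-normal for fractional Brownian noise with Hurst index close enough to $1/2$. We have not proved this for every Hurst index.

## 6 General Gaussian noise

We now show how strongly the law of $\zeta$ depends on the noise.

**Theorem 6.1:** Fix $\theta\in\mathbb R$. As $G$ ranges over the centered Gaussian processes with smooth paths and $G_0=0$, the laws of $\zeta$ are weakly dense in the set of all symmetric probability laws on $\mathbb R$.

**Proof:** Let $\mathcal L$ be the weak closure of this set of laws, and let $\xi$ be a standard normal vector in $\mathbb R^d$. For a probability measure $m$ on $\mathbb R^d$ with a positive density and for $x\ne0$, let $M_m(x)$ be the unique median of $\langle\cdot,x\rangle$ under $m$.

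We first show that the law of $M_m(\xi)$ belongs to $\mathcal L$. Since $\mu$ has no atoms, $m$ is the image of $\mu$ under a measurable map. This map is a limit in $\mu$-measure of smooth curves $\gamma_n:[0,1]\to\mathbb R^d$. For the Gaussian process
$$G_t=\int_0^te^{\theta s}\,d\big(s\langle\gamma_n(s),\xi\rangle\big)$$
we have $Z_t=\langle\gamma_n(t),\xi\rangle$. The corresponding medians $\zeta$ converge almost surely to $M_m(\xi)$, because the limiting median is unique.

Next let $p$ be an odd polynomial. For a unit vector $e$ and the Hermite polynomial $H_k$,
$$E[H_k(\xi_1);\langle\xi,e\rangle>0]=\varphi(0)H_{k-1}(0)\,e_1^k,$$
and $H_{k-1}(0)\ne0$ for odd $k$. So there is an odd polynomial $\psi$ such that $E[\psi(\xi_1);\langle\xi,e\rangle>0]=\varphi(0)p(e_1)$ for all $e$.

Let $\psi_K$ be $\psi$ truncated at $\pm K/2$, and set
$$m_K(\cdot)=E\big[1+K^{-1}\psi_K(\xi_1);\,K\xi\in\cdot\,\big].$$
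This is a probability measure with a positive density. For every $y$,
$$K\big(m_K\{\langle\cdot,e\rangle>y\}-\tfrac12\big)\longrightarrow\varphi(0)\big(p(e_1)-y\big),\qquad K\to\infty .$$
Hence $M_{m_K}(e)\to p(e_1)$. By homogeneity, the law of $|\xi|\,p(\xi_1/|\xi|)$ belongs to $\mathcal L$. By the Weierstrass theorem, the same holds for every odd continuous function $p$ on $[-1,1]$.

Finally, let $\phi$ be odd, bounded and continuous, and take $p(x)=d^{-1/2}\phi(\sqrt d\,x)$. As $d\to\infty$ we have $|\xi|/\sqrt d\to1$ in probability, so the law of $\phi(\xi_1)$ belongs to $\mathcal L$. Such laws are dense among the symmetric laws. ∎

**Remarks:** The second step is a Gaussian form of the classical inversion of the hemispherical transform on odd functions (cf. Rubin (1999)).

The limit of the minimum $L_2$-norm estimator is linear in $G$, and so is normal for every Gaussian noise. In contrast, $\zeta$ can be as close as we wish to the law with mass $\frac12$ at each of $\pm1$. Thus no normal approximation to $\zeta$ holds uniformly over Gaussian noises.
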